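\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Exact complexity of the primal-dual subgradient method for convex optimization problems with functional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We study the primal-dual subgradient method for nonsmooth convex programs, applied to the Lagrangian augmented by $\rho$ times the $s$th power of the constraint violation.
Dinh and Mai [arXiv:2101.01045] proved that its best iterate has complexity $\mathcal O(\varepsilon^{-2s/\delta})$, where $\delta\in(0,1)$ is a step size parameter. For Boyd's method ($s=2$) this is worse than $\varepsilon^{-4}$.
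For every $s\in(1,2]$ we show that the complexity of the last iterate is $\Theta(\rho^{-2}\varepsilon^{-2s})$, for all $\rho$ between a constant and $\varepsilon^{1-s}$.
In particular, the last iterate of the unmodified iteration attains the optimal order $\mathcal O(\varepsilon^{-2})$, with parameters depending only on $s$ and the number of iterations.
The lower bound holds for every sequence of step lengths in $(0,1]$, and even for the best iterate.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f_0,\dots,f_m:\R^n\to\R$ be convex, possibly non-differentiable, and let $A\in\R^{l\times n}$ and $b\in\R^l$. This paper concerns the convex optimization problem (COP)
\begin{equation}\label{eq:cop}
p^\star=\inf_{x\in\R^n}\{f_0(x)\ :\ f_i(x)\le 0\,,\ i=1,\dots,m\,,\quad Ax=b\}\,.
\end{equation}
In high dimension, a first-order method needs $\Omega(\varepsilon^{-2})$ subgradients to reach accuracy $\varepsilon$, even without constraints \cite{NY,nesterov}.

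Subgradient methods for \eqref{eq:cop} can be sorted by the point that they return:
\begin{enumerate}[(a)]
\item An average of the iterates. The dual averaging method of Metel and Takeda \cite{MT} and its version with several multipliers by Dinh and Mai \cite{DM} have complexity $\mathcal O(\varepsilon^{-2})$.
\item The best iterate. The switching method \cite[Section 3.2.4]{nesterov} has complexity $\mathcal O(\varepsilon^{-2})$. The primal-dual subgradient method (PDS) takes normalized descent-ascent steps on a Lagrangian with a penalty of power $s\in[1,2]$ and weight $\rho$. It appears in Boyd's notes \cite[Section 8]{boyd} for $s=2$ and in \cite{DM} for general $s$. With step lengths $(k+1)^{-1+\delta/2}$, $\delta\in(0,1)$, Dinh and Mai \cite[Theorem 5.2]{DM} obtain the complexity $\mathcal O(\varepsilon^{-2s/\delta})$.
\item The last iterate. When projection onto the feasible set is available, Jain, Nagaraj and Netrapalli \cite{JNN} and Zamani and Glineur \cite{ZG} obtain $\mathcal O(\varepsilon^{-2})$. Their steps depend on the number of iterations, which is unavoidable for predetermined step sizes \cite{KS}. For functional constraints, Boob and Khalafi \cite{BK} obtain the same order with the method Aug-ConEx, which also handles stochastic and composite problems. It assumes a compact domain, uses extrapolation, and solves an inner fixed-point problem whose parameter depends on the Lipschitz constants of the constraints.
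\end{enumerate}

Two questions about PDS remain after \cite{DM}.
First, Dinh and Mai point out a gap in the proof in \cite{boyd} that the errors tend to zero, and their repair covers only a subsequence. We know of no last-iterate rate for PDS under convexity alone.
Second, they describe Boyd's method as suboptimal, but prove only an upper bound, and for one family of steps. We settle both questions.

\paragraph{Contribution.} We keep the iteration and the assumptions of \cite{DM}, and take $s\in(1,2]$.
\begin{enumerate}
\item In Section \ref{sec:pds}, we bound the error of the last iterate by $\mathcal O((\rho\Gamma)^{-1/s})$, where $\Gamma$ is the sum of the step lengths. The constant is independent of the dimension and of $\rho\le\Gamma^{s-1}$.
For the steps of \cite{DM}, this upgrades their theorem from some iterate to every sufficiently late iterate.
With linearly decreasing steps and a suitable $\rho$, it gives the optimal complexity $\mathcal O(\varepsilon^{-2})$. Unlike \cite{BK}, we need no compact domain, no inner loop and no knowledge of any problem constant.
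\item In Section \ref{sec:lower}, we prove a matching lower bound for arbitrary step lengths in $(0,1]$. With a fixed penalty, the exact complexity of Boyd's method is therefore $\Theta(\varepsilon^{-4})$. The optimal order requires $\rho=\Omega(\varepsilon^{1-s})$.
\end{enumerate}
Table \ref{tab:compare} compares these results with the earlier ones. The main proofs are in the Appendix.

\begin{table}[ht]
\caption{\small Complexity of subgradient methods for \eqref{eq:cop}, with $s\in(1,2]$.}
\label{tab:compare}
\small
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Output & Complexity & Reference\\ \hline
Dual averaging & average & $\mathcal O(\varepsilon^{-2})$ & \cite{MT,DM}\\ \hline
Aug-ConEx (compact domain) & last & $\mathcal O(\varepsilon^{-2})$ & \cite{BK}\\ \hline
PDS, steps of \cite{DM}, fixed $\rho$ & best & $\mathcal O(\varepsilon^{-2s/\delta})$ & \cite{DM}\\ \hline
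PDS, steps of \cite{DM}, fixed $\rho$ & last & $\Theta(\varepsilon^{-2s/\delta})$ & here\\ \hline
PDS, optimal steps, fixed $\rho$ & last & $\Theta(\varepsilon^{-2s})$ & here\\ \hline
PDS, optimal steps and $\rho$ & last & $\Theta(\varepsilon^{-2})$ & here\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries}

All norms are Euclidean. Let $F(x)$ have entries $F_i(x)=\max\{f_i(x),0\}$, $i=1,\dots,m$. We measure accuracy by
\[
\err(x):=|f_0(x)-p^\star|+\|F(x)\|+\|Ax-b\|\,.
\]
Put $Y=\R^m_+\times\R^l$ and $c(x)=(F(x),Ax-b)\in Y$. For $y=(\lambda,\nu)\in Y$, the Lagrangian
\[
L(x,y)=f_0(x)+y^\top c(x)
\]
is convex in $x$. As in \cite{DM}, we assume that a saddle point $z^\star=(x^\star,y^\star)$ exists:
\begin{assumption}\label{ass:saddle}
Problem \eqref{eq:cop} has an optimal solution $x^\star$, and there is $y^\star\in Y$ with $L(x,y^\star)\ge p^\star$ for all $x\in\R^n$.
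\end{assumption}
The other assumption of \cite{DM}, boundedness of values and subgradients on compact sets, holds for all finite convex functions. In particular, $f_0$ and $c$ are Lipschitz on every ball.

\section{Primal-dual subgradient method (PDS)}\label{sec:pds}

Fix $s\in[1,2]$ and $\rho>0$. For $c=(c_I,c_E)\in\R^m\times\R^l$, let $P(c)=\|c_I\|^s+\|c_E\|^s$. If $s>1$, then $P$ is continuously differentiable. If $s=1$, we read the gradient of $\|\cdot\|$ at the origin as $0$. For $z=(x,y)\in\R^n\times Y$, define
\begin{align*}
L_\rho(x,y)&=L(x,y)+\rho P(c(x))\,,\\
T_\rho(z)&=\partial_xL\big(x,\,y+\rho\nabla P(c(x))\big)\times\{-c(x)\}\,,
\end{align*}
where $\partial_x$ acts on the first argument only. The method of \cite[Section 5]{DM} reads:
\begin{equation}\label{alg:pds}
\framebox{\parbox{9.5cm}{
\begin{center}\textbf{PDS}\end{center}
\small
Initialization: $z^{(0)}\in\R^n\times Y$ and step lengths $\gamma_0,\dots,\gamma_K>0$.\\
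For $k=0,1,\dots,K$ do:
\begin{enumerate}
\item Pick any $T^{(k)}\in T_\rho(z^{(k)})$ and set $\alpha_k=\gamma_k/\|T^{(k)}\|$;
\item $z^{(k+1)}=z^{(k)}-\alpha_kT^{(k)}$.
\end{enumerate}}}
\end{equation}
We write $z^{(k)}=(x^{(k)},y^{(k)})$ and $c^{(k)}=c(x^{(k)})$. Since $c^{(k)}\in Y$, the multipliers stay in $Y$. If $T^{(k)}=0$, then $x^{(k)}$ is feasible and minimizes $L(\cdot,y^{(k)})$, so it is optimal, and the method stays there.

Throughout, $K\ge1$ and
\[
\Gamma_k=\sum_{i=k}^K\gamma_i\,,\qquad E_k=\sum_{i=k}^K\gamma_i^2\,,\qquad \Gamma=\Gamma_0\,.
\]
Our upper bound uses the following condition on the steps, with constants $B,\theta>0$:
\begin{assumption}\label{ass:steps}
$E_k\le B\,(\Gamma_{k+1}/\Gamma)^{1+\theta}$ for $k=0,\dots,K-1$.
\end{assumption}

\begin{remark}\label{rem:steps}
Two rules satisfy Assumption \ref{ass:steps} with $B,\theta$ independent of $K$. The first is that of \cite{DM}:
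\begin{equation}\label{eq:poly}
\gamma_k=(k+1)^{-1+\delta/2}\,,\qquad\delta\in(0,1)\,.
\end{equation}
Here $\Gamma\asymp K^{\delta/2}$, and we can take $\theta=1-\delta$. Indeed, for $k<K/2$ both $E_k$ and $\Gamma/\Gamma_{k+1}$ are bounded. For $1\le j=K-k\le K/2$ we have $\Gamma_{k+1}/\Gamma\asymp j/K$ and $E_k\asymp jK^{\delta-2}\le(j/K)^{2-\delta}$.

The second is due to Zamani and Glineur \cite{ZG}:
\begin{equation}\label{eq:linear}
\gamma_k=(K+1-k)/(K+1)^{3/2}\,.
\end{equation}
Here $\Gamma\ge\sqrt K/2$, and we can take $B=8$, $\theta=1/2$. Indeed, with $h=(K+1-k)/(K+1)$ and $k<K$, we have $E_k\le h^3$ and $\Gamma_{k+1}/\Gamma\ge h^2/4$.
\end{remark}

Our main result is the following theorem:
\begin{theorem}\label{theo:upper}
Let $s\in(1,2]$, and let Assumptions \ref{ass:saddle} and \ref{ass:steps} hold.
Let $R\ge\max\{\|z^{(0)}-z^\star\|,\|y^\star\|\}$, and let $f_0$ and $c$ be $G$-Lipschitz on the ball of radius $1+\sqrt{R^2+B}$ around $x^\star$.
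If $0<\rho\le\Gamma^{s-1}$, then every run of method \eqref{alg:pds} satisfies
\begin{equation}\label{eq:main}
\err(x^{(K)})\le C\,(\rho\,\Gamma)^{-1/s}\,,
\end{equation}
where $C\ge1$ depends only on $s,B,\theta,R,G$.
\end{theorem}

Inserting the rules of Remark \ref{rem:steps} gives:
\begin{corollary}\label{cor:upper}
Let $s\in(1,2]$, and let Assumption \ref{ass:saddle} hold.
\begin{enumerate}[(i)]
\item With steps \eqref{eq:poly} and any fixed $\rho>0$, $\err(x^{(K)})=\mathcal O(K^{-\delta/(2s)})$.
\item With steps \eqref{eq:linear} and any fixed $\rho>0$, $\err(x^{(K)})=\mathcal O(K^{-1/(2s)})$.
\item With steps \eqref{eq:linear} and $\rho=(K/4)^{(s-1)/2}$, $\err(x^{(K)})=\mathcal O(K^{-1/2})$.
\end{enumerate}
\end{corollary}

Theorem \ref{theo:upper} is proved in Appendix \ref{app:upper}.
A standard tool for last iterates is the suffix-averaging argument of Shamir and Zhang \cite{SZ}; a weighted form is used in \cite{KS}. It does not apply directly here, because the function $L_\rho(\cdot,y^{(k)})$ changes with $k$ and the multipliers may oscillate many times.
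We therefore follow the run by a chain of trajectories of the proximal method of multipliers \cite{rockafellar}, starting a new one whenever the remaining time halves. These serve only in the analysis.
The key Lemma \ref{lem:compare}, an estimate in the spirit of the regularizing effect of gradient flows \cite{brezis}, passes a small residual along the chain with summable losses. Suffix averaging is then needed only on a final stretch where the multipliers travel little.
Tying $\rho$ to the target accuracy, as in (iii), is a classical idea from penalty methods; see, e.g., \cite{LM}.

\begin{remark}
For fixed $\rho$ and the best iterate, the argument of \cite{DM} already gives the rate $\Gamma^{-1/s}$ whenever $E_0$ is bounded, also for $s=1$. What is new in Theorem \ref{theo:upper} is the last iterate and the uniformity in $\rho$.
\end{remark}

\section{Lower bounds for PDS}\label{sec:lower}

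This section shows that Theorem \ref{theo:upper} cannot be improved by other step lengths. Let $\mathcal P$ be the class of problems \eqref{eq:cop}, in any dimension and together with a starting point, such that Assumption \ref{ass:saddle} holds, $f_0$ and $c$ are $2$-Lipschitz, and $\max\{\|z^{(0)}-z^\star\|,\|y^\star\|\}\le2$.

\begin{theorem}\label{theo:lower}
For every $\rho_0\in(0,1]$ there is $\underline C>0$ with the following property. Let $s\in[1,2]$, $\rho\ge\rho_0$ and $\gamma_0,\dots,\gamma_K\in(0,1]$, and put
$\Lambda=\max\{1,\min\{\sqrt K,\Gamma\}\}$.
Then there are a problem in $\mathcal P$ and a run of method \eqref{alg:pds} on it such that
\[
\min_{0\le k\le K}\err(x^{(k)})\ge\underline C\,\max\{\Lambda^{-1},(\rho\Lambda)^{-1/s}\}\,.
\]
The problem has $m=0$, $l\le2$, and $f_0\ge p^\star$ everywhere.
\end{theorem}

The last property means that the bound also holds for the one-sided criterion $f_0(x)\le p^\star+\varepsilon$ used in \cite{DM}.

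The proof is in Appendix \ref{app:lower}. It uses two known devices: a slowly rotating bilinear problem, as in \cite{GPDO}, and a maximum of coordinates that offers a new direction at each step, as in \cite{NY,HLPR}. The difficulty is that steps with $\Gamma\gg\sqrt K$ give the penalty enough time to damp the rotation. We construct a convex function whose subgradients cancel this damping during most of the long steps.

\begin{corollary}\label{cor:exact}
Let $s\in(1,2]$, $\varepsilon\in(0,1]$ and $\rho_0\le\rho\le\varepsilon^{1-s}$. The least $K\ge1$ for which some step lengths in $(0,1]$ guarantee $\err(x^{(K)})\le\varepsilon$ for all runs on $\mathcal P$ is
\[
\Theta(\rho^{-2}\varepsilon^{-2s})\,,
\]
with constants depending only on $s$ and $\rho_0$. The same holds for the best iterate.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem \ref{theo:lower} and $\Lambda\le\sqrt K$. For the upper bound, use steps \eqref{eq:linear} with $K=\lceil4C^{2s}\rho^{-2}\varepsilon^{-2s}\rceil$. Then $\Gamma\ge C^s/(\rho\varepsilon^s)\ge1/\varepsilon$, so $\rho\le\Gamma^{s-1}$ and \eqref{eq:main} applies.
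\end{proof}

The restriction $s>1$ is also necessary, as we prove in Appendix \ref{app:one}:
\begin{proposition}\label{prop:one}
Theorem \ref{theo:upper} is false for $s=1$. With $\rho=1$, steps \eqref{eq:linear} and $K$ large, there are a problem with $R,G\le3$ and a run with $\err(x^{(K)})=\Omega(K^{-3/8})$.
\end{proposition}

\section{Conclusion}

For $s\in(1,2]$ and well-chosen steps, the last iterate of PDS is as good in the worst case as the best one. The loss with respect to $\varepsilon^{-2}$ comes from keeping $\rho$ fixed. No choice of step lengths in $(0,1]$ removes it, whereas steps \eqref{eq:linear} with $\rho=(K/4)^{(s-1)/2}$ do.

Our lower bound uses predetermined step lengths, adversarial subgradients and a dimension growing with $K$. It leaves open what adaptive rules can achieve, and what happens in fixed dimension. The exact last-iterate complexity for $s=1$ is also open.

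\appendix
\section{Appendix}

\subsection{Proximal sequences}

Let $s\in(1,2]$. For $u=(g,-c)\in T_\rho(x,y)$, $x'\in\R^n$ and $c'=c(x')$, the definition of $T_\rho$ gives
\begin{equation}\label{eq:subgrad}
L_\rho(x',y)-L_\rho(x,y)\ge g^\top(x'-x)+\rho\big[P(c')-P(c)-\nabla P(c)^\top(c'-c)\big]\,,
\end{equation}
and the bracket is nonnegative. Let $u\in T_\rho(z)$ and $u'\in T_\rho(z')$. Adding \eqref{eq:subgrad} to the same inequality with the roles exchanged, we get
\begin{equation}\label{eq:mono}
\begin{split}
(u-u')^\top(z-z')&\ge\rho(\nabla P(c)-\nabla P(c'))^\top(c-c')\\
&\ge(s-1)\rho V^{s-2}\|c-c'\|^2
\end{split}
\end{equation}
for every positive $V\ge\max\{\|c\|,\|c'\|\}$. The second inequality holds because the Hessian of $\|\cdot\|^s$ at $\zeta\ne0$ is at least $s(s-1)\|\zeta\|^{s-2}I$. We also have $0\in T_\rho(z^\star)$ and
\begin{equation}\label{eq:P}
\nabla P(c)^\top c=sP(c)\,,\qquad P(c)\ge\|c\|^s\,,\qquad\|\nabla P(c)\|\le3\|c\|^{s-1}\,.
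\end{equation}

A \emph{proximal sequence} with steps $\alpha_k>0$ is a sequence $w_k=(x_k,y_k)\in\R^n\times Y$ with
\[
w_{k+1}=w_k-\alpha_ku_{k+1}\,,\qquad u_{k+1}=(g_{k+1},-c_{k+1})\in T_\rho(w_{k+1})\,.
\]
We call $\|u_k\|$ its \emph{speed} at index $k$. The constant sequence $z^\star$ is an example.

A proximal sequence exists from every starting point. Let $x_{k+1}$ minimize the strongly convex function
\[
L_\rho(\cdot,y_k)+\tfrac{\alpha_k}2\|c(\cdot)\|^2+\tfrac1{2\alpha_k}\|\cdot-x_k\|^2\,,
\]
and put $c_{k+1}=c(x_{k+1})$, $y_{k+1}=y_k+\alpha_kc_{k+1}$. At $x_{k+1}$, this function has the same directional derivatives as the convex function
$L(\cdot,y_{k+1}+\rho\nabla P(c_{k+1}))+\frac1{2\alpha_k}\|\cdot-x_k\|^2$.
So $x_{k+1}$ minimizes the latter too, which is the required inclusion.

By \eqref{eq:mono}, $(u_k-u_{k+1})^\top u_{k+1}\ge0$. This gives the familiar fact that the speed does not increase:
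\begin{equation}\label{eq:speed}
\|u_{k+1}\|^2+\|u_k-u_{k+1}\|^2\le\|u_k\|^2\,.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $(w_k)_{k=0}^N$ and $(w'_k)_{k=0}^N$, $N\ge1$, be proximal sequences with the same steps, and let $\tau=\sum_{k<N}\alpha_k$. Suppose that $\|w_0-w_0'\|\le e$, $\|u'_1\|\le v$ and $0<\eta\le v$. Then
\[
\Big(\frac{\|u_N\|}\eta\Big)^{1/6}\le\Big(\frac v\eta\Big)^{1/6}+8q^{1/3}\,,
\qquad\text{where }q=\frac e{\eta\tau}+\frac e{\sqrt{(s-1)\rho\eta^s\tau}}\,.
\]
\end{lemma}

\begin{proof}
Square the identity $w_k-w'_k=(w_{k+1}-w'_{k+1})+\alpha_k(u_{k+1}-u'_{k+1})$ and sum. By \eqref{eq:mono}, $\|w_k-w'_k\|\le e$ for all $k$, and
\begin{equation}\label{eq:firm}
\sum_{k<N}\Big[\alpha_k^2\|u_{k+1}-u'_{k+1}\|^2+2\alpha_k(u_{k+1}-u'_{k+1})^\top(w_{k+1}-w'_{k+1})\Big]\le e^2\,.
\end{equation}

Fix $1\le i\le j\le N$ such that $d:=\|u_j\|-v>0$. Put $V=\|u_i\|$ and $t=\sum_{k=i-1}^{j-1}\alpha_k$. For $i\le k\le j$, \eqref{eq:speed} gives $\|u'_k\|\le v<v+d\le\|u_k\|\le V$. Hence \eqref{eq:firm} and \eqref{eq:mono} imply
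\begin{equation}\label{eq:two}
\sum_{k=i-1}^{j-1}\alpha_k^2\le\frac{e^2}{d^2}\,,\qquad
\sum_{k=i}^{j-1}\alpha_k\|c_{k+1}-c'_{k+1}\|^2\le\frac{e^2V^{2-s}}{2(s-1)\rho}\,.
\end{equation}

Let $\Delta_k=L_\rho(w_k)-L_\rho(w'_k)$. By \eqref{eq:subgrad}, for $i\le k\le j$,
\[
\Delta_k\le g_k^\top(x_k-x'_k)+(y_k-y'_k)^\top c'_k\le2eV\,,
\]
and by symmetry $|\Delta_k|\le2eV$. For $i\le k<j$, we use \eqref{eq:subgrad} at $w_{k+1}$ and at $w'_k$:
\begin{align*}
L_\rho(w_k)-L_\rho(w_{k+1})&\ge\alpha_k\big(\|g_{k+1}\|^2-c_{k+1}^\top c_k\big)\,,\\
L_\rho(w'_{k+1})-L_\rho(w'_k)&\ge\alpha_k\big(\|c'_{k+1}\|^2-g_k'^\top g'_{k+1}\big)\,.
\end{align*}
Their sum is
\[
\Delta_k-\Delta_{k+1}\ge\alpha_k\big(\|u_{k+1}\|^2-u_k'^\top u'_{k+1}-\omega_k\big)\ge\alpha_k(d^2-\omega_k)\,,
\]
where
\begin{align*}
\omega_k&=2(\|c_{k+1}\|^2-\|c'_{k+1}\|^2)+c_{k+1}^\top(c_k-c_{k+1})-c_{k+1}'^\top(c'_k-c'_{k+1})\\
&\le V\big(4\|c_{k+1}-c'_{k+1}\|+\|u_k-u_{k+1}\|+\|u'_k-u'_{k+1}\|\big)\,.
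\end{align*}
By \eqref{eq:speed}, $\sum_{k=i}^{j-1}\|u_k-u_{k+1}\|^2\le V^2$, and likewise for $u'$. Sum over $i\le k<j$, apply the Cauchy--Schwarz inequality with \eqref{eq:two}, and add $d^2\alpha_{i-1}\le ed$. The result is
\[
d^2t\le ed+4eV+\frac{2eV^2}d+\frac{3eV^{2-s/2}\sqrt t}{\sqrt{(s-1)\rho}}\,.
\]
Multiply by $d/(t\eta^3)$. Since $d\le V$, $\eta\le V$ and $t\le\tau$, we obtain
\begin{equation}\label{eq:cubic}
(d/\eta)^3\le7q\,(\tau/t)\,(V/\eta)^{5/2}\,.
\end{equation}

It remains to remove $V$. For $h\in(0,1]$, let $\varphi(h)=\|u_k\|/\eta$, where $k$ is the first index with $\alpha_0+\dots+\alpha_{k-1}\ge h\tau$. If $i$ and $j$ are the indices belonging to $h/2$ and $h$, then $t\ge h\tau/2$. So \eqref{eq:cubic} gives
\[
\varphi(h)\le v/\eta+(14q/h)^{1/3}\varphi(h/2)^{5/6}\,,
\]
which is also true when $d\le0$. Multiplying by $h^2$, we see that the finite number $M=\sup_hh^2\varphi(h)$ satisfies
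\[
M\le v/\eta+(14q)^{1/3}(4M)^{5/6}\le v/\eta+8q^{1/3}M^{5/6}\,.
\]
Either $M\le v/\eta$, or division by $M^{5/6}$ gives $M^{1/6}\le(v/\eta)^{1/6}+8q^{1/3}$. As $\|u_N\|/\eta=\varphi(1)\le M$, the lemma follows.
\end{proof}

\subsection{Last iterate of PDS}\label{app:upper}

We work under the hypotheses of Theorem \ref{theo:upper} and assume that no $T^{(k)}$ vanishes. The letter $C$ denotes constants that depend only on $s,B,\theta,R,G$. Set
\[
\eta=(\rho\Gamma)^{-1/s}\,,\qquad r=\frac1{\Gamma\eta}=\rho\eta^{s-1}\,,\qquad t_0=\frac r\eta=r^2\Gamma=\frac1{\Gamma\eta^2}\,,
\]
and let $\chi_k=\|c^{(k)}\|/\eta$ and $\tau_k=\sum_{i=k}^K\alpha_i$, with $\tau_{K+1}=0$. The condition $\rho\le\Gamma^{s-1}$ says that $r\le1$.

From now on, proximal sequences use the steps $\alpha_k$ of the run. For such a sequence, let $\zeta=z^{(k)}-w_{k+1}$. Then $z^{(k+1)}-w_{k+1}=\zeta-\alpha_kT^{(k)}$ and $z^{(k)}-w_k=\zeta-\alpha_ku_{k+1}$, so
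\begin{equation}\label{eq:shadow}
\|z^{(k+1)}-w_{k+1}\|^2\le\|z^{(k)}-w_k\|^2+\gamma_k^2-2\alpha_k(T^{(k)}-u_{k+1})^\top\zeta\,.
\end{equation}
The last inner product is nonnegative by \eqref{eq:mono}. Taking $w_k\equiv z^\star$ and using \eqref{eq:mono}, \eqref{eq:P} and $E_0\le B$, we recover the basic estimate of \cite{boyd,DM}:
\begin{equation}\label{eq:basic}
\|z^{(k)}-z^\star\|^2+2\rho\sum_{i<k}\alpha_i\|c^{(i)}\|^s\le R^2+B\,,\qquad k\le K+1\,.
\end{equation}
In particular $\err(x^{(K)})\le C$, so we may assume $\eta\le1$. Then $1/\Gamma\le t_0\le\Gamma$.

By \eqref{eq:basic}, $\|y^{(k)}\|$ and $\|c^{(k)}\|$ are at most $C$. Near $x^{(k)}$, the function $L(\cdot,y)$ is $G(1+\|y\|)$-Lipschitz. With \eqref{eq:P}, this gives
\begin{equation}\label{eq:norm}
\|T^{(k)}\|\le C(1+r\chi_k^{s-1})\,.
\end{equation}
If $r\chi_k^{s-1}>1$, then $r\chi_k>1$. Hence $r\chi_k^{s-1}\le1+r^2\chi_k^s$ in all cases. Moreover, $\sum_k\alpha_k\chi_k^s\le C\Gamma$ by \eqref{eq:basic}. Since $\gamma_k=\alpha_k\|T^{(k)}\|$, we conclude that
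\begin{equation}\label{eq:time}
\Gamma_k\le C(\tau_k+t_0)\,,\qquad k=0,\dots,K\,.
\end{equation}

The next lemma places the final stretch of the run near one approximate saddle point.

\begin{lemma}\label{lem:local}
There are an index $a\le K$, a point $\bar z=(\bar x,\bar y)\in\R^n\times Y$ and $\bar u=(\bar g,-\bar c)\in T_\rho(\bar z)$ such that
\begin{gather*}
\|\bar u\|\le C\eta\,,\qquad\max_{a\le k\le K}\|z^{(k)}-\bar z\|\le Cr\,,\qquad E_a\le Cr^2\,,\\
\tau_{a+1}\le t_0\le C\max\{\tau_a,\Gamma_a\}\,.
\end{gather*}
\end{lemma}

\begin{proof}
If $\tau_0<t_0$, then \eqref{eq:time} gives $\Gamma\le Ct_0$, that is, $r\ge1/C$. In this case take $a=0$, $\bar z=z^\star$ and $\bar u=0$.

Now let $\tau_0\ge t_0$, so that $\Gamma\le C\tau_0$. Put $t_j=2^jt_0$, and let $J\ge0$ be the largest integer with $t_J\le\min\{\tau_0,\Gamma\}$. Then $t_J\ge\Gamma/C$. For $-1\le j\le J$, let $k_j$ be the largest index with $\tau_{k_j}\ge t_j$. Thus $k_J\le\dots\le k_{-1}\le K$ and $\tau_{k_j+1}<t_j$. We claim that
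\begin{equation}\label{eq:tail}
E_{k_j}\le C(t_j/\Gamma)^{1+\theta}\,,\qquad0\le j\le J\,.
\end{equation}
If $k_j<K$, this follows from Assumption \ref{ass:steps} and \eqref{eq:time}. If $k_j=K$, use $\gamma_K^2=E_K\le E_{K-1}\le B(\gamma_K/\Gamma)^{1+\theta}$. This first gives $\gamma_K\le B/\Gamma\le Bt_j$, and then \eqref{eq:tail}.

For $0\le j\le J$, let $(w^j_k)_{k=k_j}^{K+1}$ be a proximal sequence starting at $z^{(k_j)}$. Let $v_j$ be the larger of $\eta$ and its speed at index $k_{j-1}+1$. Put $w^{J+1}_k\equiv z^\star$ and $v_{J+1}=\eta$.

We apply Lemma \ref{lem:compare} to $w=w^j$ and $w'=w^{j+1}$ on the indices $k_j,\dots,k_{j-1}+1$, with $v=v_{j+1}$. The elapsed time is $\tau_{k_j}-\tau_{k_{j-1}+1}\ge t_j/2$. The initial distance $e=\|z^{(k_j)}-w^{j+1}_{k_j}\|$ satisfies $e^2\le C(t_j/\Gamma)^{1+\theta}$. This follows from \eqref{eq:shadow} and \eqref{eq:tail} if $j<J$, and from \eqref{eq:basic} and $t_J\ge\Gamma/C$ if $j=J$.
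Since $t_j\ge t_0$, we have $1/(\eta t_j)\le\sqrt{\Gamma/t_j}$. Together with $\rho\eta^s=1/\Gamma$, this gives $q\le Ce\sqrt{\Gamma/t_j}\le C(t_j/\Gamma)^{\theta/2}$. Therefore
\[
(v_j/\eta)^{1/6}\le(v_{j+1}/\eta)^{1/6}+C(t_j/\Gamma)^{\theta/6}\,.
\]
The increments form a geometric series and $t_J\le\Gamma$, so $v_0\le C\eta$.

Take $a=k_{-1}$ and $\bar z=w^0_{a+1}$, with the corresponding $\bar u$. Then $\|\bar u\|\le v_0$ and $\tau_{a+1}<t_0/2\le\tau_a$. By \eqref{eq:tail}, $E_a\le E_{k_0}\le Cr^2$. For $a<k\le K+1$, \eqref{eq:shadow} and \eqref{eq:speed} give
\[
\|z^{(k)}-\bar z\|\le\|z^{(k)}-w^0_k\|+\|w^0_k-\bar z\|\le\sqrt{E_{k_0}}+v_0\tau_{a+1}\le Cr\,.
\]
Finally, $\|z^{(a)}-z^{(a+1)}\|=\gamma_a\le Cr$.
\end{proof}

\paragraph{Proof of Theorem \ref{theo:upper}.}
Take $a,\bar z,\bar u$ from Lemma \ref{lem:local}, and let $a\le k\le K$. We use \eqref{eq:subgrad} at $\bar z$, together with \eqref{eq:P} and $\rho\|\nabla P(\bar c)\|\le Cr$:
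\begin{align*}
L_\rho(z^{(k)})-L_\rho(\bar x,y^{(k)})
&=L_\rho(x^{(k)},\bar y)-L_\rho(\bar z)+(y^{(k)}-\bar y)^\top(c^{(k)}-\bar c)\\
&\ge\rho\|c^{(k)}\|^s-Cr\|c^{(k)}\|-Cr\eta\\
&=(\chi_k^s-C\chi_k-C)/\Gamma\,.
\end{align*}
Because $s>1$, there is a constant $C_1$ such that
\begin{equation}\label{eq:D}
D_k:=\Gamma\big[L_\rho(z^{(k)})-L_\rho(\bar x,y^{(k)})\big]+C_1\ge1+\tfrac12\chi_k^s\,.
\end{equation}
Thus $\chi_k\le CD_k$. Since $s-1\le s/2$, \eqref{eq:norm} gives $\|T^{(k)}\|\le C\sqrt{D_k}$. For $a\le i\le K$, put
\[
N_i=\sum_{k=i}^K\alpha_kD_k\,,\qquad S_i=\frac{N_i}{\tau_i}\,,\qquad M=\max_{a\le i\le K}S_i\ge1\,,
\]
and $N_{K+1}=0$. We will show that $M\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:time2}
\Gamma_i\le C\sum_{k=i}^K\alpha_k\sqrt{D_k}\le C\tau_i\sqrt M\,.
\end{equation}

Expanding $\|x^{(k+1)}-x\|^2$ and using \eqref{eq:subgrad}, we have for every $x\in\R^n$
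\begin{equation}\label{eq:regret}
\sum_{k=i}^K\alpha_k\big[L_\rho(z^{(k)})-L_\rho(x,y^{(k)})\big]\le\tfrac12\|x^{(i)}-x\|^2+\tfrac12E_i\,.
\end{equation}
The choice $x=\bar x$ gives $N_i\le C(\tau_i+t_0)$. By Lemma \ref{lem:local} and \eqref{eq:time2},
\begin{equation}\label{eq:start}
N_{a+1}\le Ct_0\qquad\text{and}\qquad S_a\le C\sqrt M\,.
\end{equation}

Next choose $x=x^{(i)}$, with $a\le i<K$. The term $k=i$ in \eqref{eq:regret} vanishes. For $k>i$,
\[
\Gamma\big[L_\rho(z^{(k)})-L_\rho(x^{(i)},y^{(k)})\big]=D_k-D_i-\Gamma(y^{(k)}-y^{(i)})^\top(c^{(i)}-\bar c)\,.
\]
Here $\Gamma\|c^{(i)}-\bar c\|\le CD_i/r$. Lemma \ref{lem:local} and the update of $y$ give $\|y^{(k)}-y^{(i)}\|\le C\min\{r,\eta N_i\}$. Hence, with $\mu_i=C\min\{1,N_i/t_0\}$,
\[
S_{i+1}\le(1+\mu_i)D_i+\Gamma E_i/\tau_{i+1}\,.
\]
Insert this into the right-hand side of $\tau_iS_{i+1}=N_{i+1}+\alpha_iS_{i+1}$ to get
\[
S_{i+1}\le\Big(1+\frac{\mu_i\alpha_iD_i}{N_i}\Big)S_i+\Gamma E_i\Big(\frac1{\tau_{i+1}}-\frac1{\tau_i}\Big)\,.
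\]
The quantity $\mu_i\alpha_iD_i/N_i$ is at most $C$ for $i=a$. Its sum over $i>a$ is at most $CN_{a+1}/t_0\le C$. So the product of the factors multiplying $S_i$ is bounded. Summation by parts, \eqref{eq:time2} and \eqref{eq:start} now yield
\begin{align*}
M&\le CS_a+C\Gamma\Big(\frac{E_{K-1}}{\tau_K}+\sum_{i=a}^{K-2}\frac{\gamma_i^2}{\tau_{i+1}}\Big)\\
&\le C\sqrt M\Big(1+\frac{\Gamma E_{K-1}}{\Gamma_K}+\sum_{i=a}^{K-2}\frac{\Gamma\gamma_i^2}{\Gamma_{i+1}}\Big)\,.
\end{align*}
By Assumption \ref{ass:steps}, $\Gamma E_{K-1}/\Gamma_K\le B$, and the last sum is at most
\[
\sum_i(E_i-E_{i+1})\Big(\frac B{E_i}\Big)^{\frac1{1+\theta}}\le\int_0^B\Big(\frac Bt\Big)^{\frac1{1+\theta}}dt=\frac{B(1+\theta)}\theta\,.
\]
Thus $M\le C\sqrt M$, and $D_K=S_K\le M\le C$.

By \eqref{eq:D}, $\|c^{(K)}\|\le C\eta$. Also, since $1/\Gamma\le\eta$,
\[
L_\rho(z^{(K)})\le L_\rho(\bar z)+(y^{(K)}-\bar y)^\top\bar c+C/\Gamma\le L_\rho(\bar z)+C\eta\,.
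\]
Inequality \eqref{eq:subgrad} at $\bar z$ with $x'=x^\star$ gives $L_\rho(\bar z)\le p^\star+\|\bar g\|\|\bar x-x^\star\|\le p^\star+C\eta$. Hence
\[
f_0(x^{(K)})\le L_\rho(z^{(K)})+\|y^{(K)}\|\|c^{(K)}\|\le p^\star+C\eta\,.
\]
Assumption \ref{ass:saddle} gives $f_0(x^{(K)})\ge p^\star-R\|c^{(K)}\|\ge p^\star-C\eta$. This proves \eqref{eq:main}. \qed

\subsection{Lower bound for arbitrary step lengths}\label{app:lower}

In the setting of Theorem \ref{theo:lower}, put $\mu=1/\Lambda\le1$ and $\eta=(\rho\Lambda)^{-1/s}\le1/\rho_0$. Then $\rho\eta^s=\mu$, and
\begin{equation}\label{eq:either}
K\mu^2\le1\qquad\text{or}\qquad\Gamma\mu\le1\,.
\end{equation}
On $\R^{K+2}$, with basis $e_0,\dots,e_{K+1}$, define
\[
\psi(w)=\max\{0,-w_0,\dots,-w_K\}+\tfrac\mu8\|w\|\,.
\]

\begin{lemma}\label{lem:psi}
Let $0<\alpha_k\le\gamma_k$ and $\vartheta_k\in[2^{-1/2},1]$. Let $w^{(0)}=e_{K+1}$ and
\[
w^{(k+1)}=w^{(k)}-\alpha_kq_k\,,\qquad q_k=-\vartheta_ke_k+\frac{\mu\,w^{(k)}}{8\|w^{(k)}\|}\,.
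\]
Then, for $k\le K$, we have $e_k\perp w^{(k)}$, $q_k\in\partial\psi(w^{(k)})$ and
\[
\psi(w^{(k)})\ge\frac\mu{24}\Big(1+\sum_{i<k}\alpha_i^2\Big)^{1/2}\,.
\]
\end{lemma}

\begin{proof}
It suffices to show by induction that $w^{(k)}\ge0$, that its coordinates $k,\dots,K$ vanish, and that $\|w^{(k)}\|^2\ge\frac12(1+\frac14\sum_{i<k}\alpha_i^2)$. The first two properties persist because $\alpha_k\mu/8<\frac12\le\|w^{(k)}\|$. Next,
\[
\|w^{(k+1)}\|^2\ge\|w^{(k)}\|^2-\tfrac14\alpha_k\mu\|w^{(k)}\|+\tfrac12\alpha_k^2\,.
\]
The subtracted term is at most $\frac14\alpha_k^2+\frac1{16}\mu^2\|w^{(k)}\|^2$. It is also at most $\frac12\gamma_k\mu\|w^{(k)}\|^2$. So
\[
\|w^{(k+1)}\|^2\ge(1-\beta_k)\|w^{(k)}\|^2+\tfrac14\alpha_k^2\,,\qquad\beta_k=\min\{\mu^2/16,\gamma_k\mu/2\}\,.
\]
By \eqref{eq:either}, $\prod_{k<K}(1-\beta_k)\ge1-\sum_{k<K}\beta_k\ge\frac12$. Unrolling the recursion completes the induction.
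\end{proof}

\paragraph{Proof of Theorem \ref{theo:lower}.}
If $\eta\le10^5\mu$, take $f_0=\psi$ without constraints, and $\vartheta_k=1$. Then $\|T^{(k)}\|\ge1$, and Lemma \ref{lem:psi} gives $\err(x^{(k)})\ge\mu/24$, which suffices.

Assume now $\eta>10^5\mu$. For a small $c_0\in(0,1)$ depending only on $\rho_0$, put
\[
\sigma=c_0\eta\le\tfrac1{40}\,,\qquad\kappa=400c_0\mu\le\tfrac\sigma{250}\,,\qquad\beta=600\kappa\,,\qquad\ell=\tfrac1{10\sigma}\ge4\,.
\]
Let $N\le K$ be the largest index with $\sigma^2\sum_{i<N}\gamma_i^2\le1$, and let $t_k=\sum_{i<k}\gamma_i$. We first prescribe $N$ steps of a trajectory, and then build a problem that produces it.

\medskip\noindent\emph{Step 1: Good and bad indices.}
All indices in this step are less than $N$. The \emph{weight} of a set of indices is the sum of their $\gamma_i$. Call $i$ \emph{long} if $\gamma_i\ge\beta$, and \emph{short} otherwise. Call $i\ne j$ \emph{neighbors} if $|t_i-t_j|\le\ell$. The neighbors of any index have weight at most $2\ell+1\le3\ell$. Call $j$ \emph{good} if it is long and its earlier long neighbors have weight at least $\ell/2$. All other indices are \emph{bad}.

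The short indices have weight $\Sigma\le\min\{K\beta,\Gamma\}$. The indices with $t_j<\ell$ have weight at most $2\ell$. If $t_j\ge\ell$, the earlier neighbors of $j$ have weight at least $\ell-1\ge3\ell/4$. If such a $j$ is long and bad, its short neighbors therefore have weight at least $\ell/4$. By double counting, these indices $j$ have weight at most $3\ell\Sigma/(\ell/4)=12\Sigma$.

By \eqref{eq:either}, $\kappa\Sigma\le\max\{600(400c_0)^2,400c_0\}$. Also $2\kappa\ell\le1/1250$. So, for $c_0$ small,
\begin{equation}\label{eq:bad}
\kappa\sum_{j\text{ bad}}\gamma_j\le\kappa(13\Sigma+2\ell)\le\frac1{600}\,.
\end{equation}

\noindent\emph{Step 2: A rotating trajectory.}
Identify $\R^2$ with $\C$, with imaginary unit $\ii$ and real inner product $\langle\cdot,\cdot\rangle$. Let $\omega>0$ solve $\omega^2+\kappa\omega=\sigma^2$. Then $\omega\le\sigma$ and $1\le\sigma/\omega\le1+\kappa/\sigma$. Start from $(\xi_0,\nu_0)=(1,-\ii\sigma/\omega)$ and define, for $k<N$,
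\begin{equation}\label{eq:rot}
\xi_{k+1}=\xi_k-\gamma_k(g_k+\sigma\nu_k+d_k)\,,\qquad\nu_{k+1}=\nu_k+\gamma_k\sigma\xi_k\,,
\end{equation}
where
\[
d_k=\rho s\sigma^s|\xi_k|^{s-2}\xi_k\,,\qquad
g_k=\begin{cases}\ii\kappa\xi_k-d_k&\text{if $k$ is good,}\\0&\text{if $k$ is bad.}\end{cases}
\]
As long as $0<|\xi_k|\le2$, we have $|d_k|\le4c_0\mu=\kappa/100$ and $|\ii\kappa\xi_k-d_k|\le3\kappa$.

Write $\zeta_k=(\xi_k,\nu_k)$. At a good index,
\[
\zeta_{k+1}=(I+\gamma_kH)\zeta_k\,,\qquad H=\begin{bmatrix}-\ii\kappa&-\sigma\\ \sigma&0\end{bmatrix}\,.
\]
At a bad index there is an additional term of norm at most $3\kappa\gamma_k$. The matrix $H$ is skew-Hermitian with norm at most $\sigma+\kappa$, so $\|I+\gamma_kH\|^2\le1+\gamma_k^2(\sigma+\kappa)^2$. By the choice of $N$, every product of consecutive matrices $I+\gamma_kH$ has norm at most $2$. Moreover, $H\zeta_0=\ii\omega\zeta_0$.

Let $\pi_k=\prod_{i<k}(1+\ii\omega\gamma_i)$, so that $1\le|\pi_k|\le1.65$ for $k\le N$. Induction and \eqref{eq:bad} give
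\begin{equation}\label{eq:circle}
\|\zeta_k-\pi_k\zeta_0\|\le\tfrac1{100}\qquad\text{and}\qquad\tfrac12\le|\xi_k|\le2\,,\qquad k\le N\,.
\end{equation}
By \eqref{eq:rot}, it follows that
\begin{equation}\label{eq:velocity}
\Big|\frac{\xi_{i+1}-\xi_i}{\sigma\gamma_i}-\ii\pi_i\Big|\le\frac1{100}+\frac{4\kappa}\sigma\le\frac1{20}\,,\qquad i<N\,.
\end{equation}

Let $j$ be good and let $i<j$ be a neighbor of $j$. Then $|\pi_j-\pi_i|\le2\sigma\ell=1/5$ and $|g_j/\kappa-\ii\pi_j|\le1/50$. So $g_j/\kappa$ and $(\xi_{i+1}-\xi_i)/(\sigma\gamma_i)$ both lie within $1/4$ of $\ii\pi_j$, and their inner product is positive. Summing over $i$ gives
\begin{equation}\label{eq:near}
\langle g_j,\xi_k-\xi_j\rangle\le0\qquad\text{if }0\le t_j-t_k\le\ell\,.
\end{equation}

\noindent\emph{Step 3: A convex function with these subgradients.}
Define a symmetric matrix $Q$ on the long indices by $Q_{jj}=1/4$, $Q_{ij}=-\beta/(24\ell)$ for neighbors, and $Q_{ij}=0$ otherwise. An index has at most $3\ell/\beta$ long neighbors, so $Q$ is diagonally dominant. Hence it is the Gram matrix of some vectors $h_j\in\R^K$. Put $h_j=0$ for short $j$, and $v_k=-\sum_{i<k}\gamma_ih_i$. For long $j$ and $k\le N$,
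\begin{equation}\label{eq:slack}
h_j^\top(v_k-v_j)\le
\begin{cases}
-\gamma_j/4+\beta/8\le-\beta/8&\text{if }k>j\,,\\
0&\text{if }k\le j\,,\\
-\beta/48&\text{if $j$ is good, and $k=0$ or $t_j-t_k>\ell$.}
\end{cases}
\end{equation}
The last case holds because $[k,j)$ then contains all earlier neighbors of $j$.

For $j<N$, define the affine functions
\[
\phi_j(\xi,v)=\langle g_j,\xi-\xi_j\rangle+h_j^\top(v-v_j)\,.
\]
We claim that $\phi_j\le0$ at $(0,0)=(0,v_0)$ and at every $(\xi_k,v_k)$, $k\le N$. For bad $j$ this is clear from $g_j=0$ and \eqref{eq:slack}. For good $j$, the first term is at most $12\kappa\le\beta/48$ at all these points. So \eqref{eq:slack} covers every case except $0\le t_j-t_k\le\ell$. In that case both terms are nonpositive, by \eqref{eq:near} and \eqref{eq:slack}.

Consequently $\phi=\max\{0,\phi_0,\dots,\phi_{N-1}\}$ is convex, nonnegative and $1$-Lipschitz. It satisfies $\phi(0,0)=0$ and $(g_j,h_j)\in\partial\phi(\xi_j,v_j)$ for $j<N$.

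\medskip\noindent\emph{Step 4: The problem and the run.}
With $x=(\xi,v,w)$, consider
\[
\min\{\phi(\xi,v)+\psi(w)\ :\ \sigma\xi=0\}\,.
\]
Here $f_0\ge p^\star=0$, and $z^\star=0$ is a saddle point. With $z^{(0)}=(\xi_0,0,e_{K+1},\nu_0)$, the problem belongs to $\mathcal P$.

For $k<N$, use the subgradient $(g_k,h_k,q_k)$ of $f_0$. By \eqref{eq:circle} and \eqref{eq:velocity}, the part of $T^{(k)}$ orthogonal to $e_k$ has squared norm at most $8\sigma^2+\frac14+\frac1{64}\le\frac12$. So we can choose $\vartheta_k\in[2^{-1/2},1]$ with $\|T^{(k)}\|=1$. Then $\alpha_k=\gamma_k$, and PDS reproduces $(\xi_k,v_k,\nu_k)$ up to index $N$. In particular,
\[
\err(x^{(k)})\ge\sigma|\xi_k|\ge c_0\eta/2\,,\qquad k\le N\,.
\]

For $k\ge N$, use any subgradient of $\phi$ and $\vartheta_k=1$, so that $\alpha_k\le\gamma_k$. If $N<k\le K$, the maximality of $N$ gives $1+\sum_{i<N}\gamma_i^2>\sigma^{-2}$. By Lemma \ref{lem:psi},
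\[
\err(x^{(k)})\ge\frac\mu{24\sigma}\ge\frac{\rho\eta^{s-2}}{24}\,\eta\ge\frac{\rho_0^2}{24}\,\eta\,.
\]
Since $\eta=\max\{\mu,\eta\}$, the proof is complete. \qed

\subsection{The case $s=1$}\label{app:one}

\paragraph{Proof of Proposition \ref{prop:one}.}
Let $N=\lfloor K^{3/4}/2\rfloor$ and $t=\sum_{k=K-N}^{K-1}\gamma_k$. Then $t\to1/8$ as $K\to\infty$, so we may assume $t\le1/2$. Put $a=(1,\dots,1)/\sqrt N\in\R^N$ and $\beta=1/(4\Gamma\sqrt N)$. For $x=(w,v)\in\R^N\times\R$, consider
\[
\min\big\{|v|-a^\top w+\max\{0,-w_1,\dots,-w_N\}\ :\ a^\top w=-\beta\big\}\,.
\]
A saddle point is $w^\star=-\beta a$, $v^\star=0$, $\nu^\star=1+N^{-1/2}$. Start at $z^{(0)}=0$, so that $R=G=3$ is admissible.

We always use a subgradient $\pm1$ of $|v|$, whence $\alpha_k\le\gamma_k$. While $c^{(k)}=a^\top w^{(k)}+\beta$ is positive, the $w$-component of $T^{(k)}$ is $g_k+\nu^{(k)}a$, where $g_k$ is the chosen subgradient of the maximum.

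For $k<K-N$, take $g_k=-\nu^{(k)}a$. This is a subgradient at $w=0$ because $0\le\nu^{(k)}\le\beta\Gamma\le N^{-1/2}$. It keeps $w=0$ and $c=\beta$.

In the next $N$ steps, take $g_k=-e_1,\dots,-e_N$ in turn. Each of these steps adds $\alpha_k(N^{-1/2}-\nu^{(k)})$ to $c^{(k)}$. By induction,
\[
\beta\le c^{(k)}\le\beta+\frac t{\sqrt N}\,,\qquad0\le\nu^{(k)}\le\beta\Gamma+\frac{t^2}{\sqrt N}\le\frac1{2\sqrt N}\,.
\]
The coordinates of $w$ not yet used stay equal, nonpositive and minimal, so each $g_k$ is indeed a subgradient. The same bounds give $\|T^{(k)}\|\le2$, that is, $\alpha_k\ge\gamma_k/2$. Therefore $c^{(K)}\ge t/(4\sqrt N)=\Omega(K^{-3/8})$. \qed

\begin{thebibliography}{99}
\small
\bibitem{BK} D.~Boob and M.~Khalafi. Optimal primal-dual algorithm with last iterate convergence guarantees for stochastic convex optimization problems. arXiv:2410.18513, 2024.

\bibitem{boyd} S.~Boyd. Subgradient methods. Lecture notes of EE364b, Stanford University, Spring 2013--14.

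\bibitem{brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{DM} T.~L. Dinh and N.~H.~A. Mai. Comparing different subgradient methods for solving convex optimization problems with functional constraints. arXiv:2101.01045, 2021.

\bibitem{GPDO} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020.

\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Conference on Learning Theory}, pages 1579--1613, 2019.

\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{Conference on Learning Theory}, pages 1752--1755, 2019.

\bibitem{KS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

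\bibitem{LM} G.~Lan and R.~D.~C. Monteiro. Iteration-complexity of first-order penalty methods for convex programming. \emph{Mathematical Programming}, 138:115--139, 2013.

\bibitem{MT} M.~R. Metel and A.~Takeda. Primal-dual subgradient method for constrained convex optimization problems. \emph{Optimization Letters}, 15(4):1491--1504, 2021.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem{rockafellar} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Mathematics of Operations Research}, 1(2):97--116, 1976.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}, pages 71--79, 2013.

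\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\end{document}
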